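\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Short Proof of Global SGD Convergence]{A Short Proof of Global Convergence of SGD for Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

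\begin{document}

\begin{abstract}
Polaczyk and Cyranka showed that mini-batch stochastic gradient descent fits $N$ samples at a linear rate with a one hidden layer ReLU network of width $\tilde\Omega(N^{1.25})$.
We give a short proof of their theorem from textbook tools, for all of their initialization scales, after two necessary corrections to its formal statement.
The proof also lowers the width to $\Omega(N\sqrt{\log N})$, and it uses nothing about the mini-batches beyond the law of large numbers.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
Stochastic gradient descent (SGD) routinely drives the training loss of a wide ReLU network to zero, although this loss is neither convex nor differentiable.
A proof of this behavior has to show that the network is well conditioned at initialization, that it stays so during training, and that the kinks of the activation do not spoil the descent.

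For one hidden layer, $N$ samples and LeCun initialization, Nguyen~\cite{nguyen} did this for full-batch gradient descent (GD) at a width of order $N^2$.
Polaczyk and Cyranka~\cite[Theorem~5.1]{PC} reached $N^{1.25}$, up to logarithms, and allowed any batch size.
They first analyze a differential inclusion (DI), the nonsmooth version of the gradient flow, and then transfer the result to SGD.

\subsection{Main Contribution.}
We keep the passage through continuous time and replace each of the three parts of their proof by a simpler argument.
\begin{enumerate}[leftmargin=2em]
\item \emph{Dynamics.}
In~\cite{PC}, coupled Gr\"onwall estimates for the two layers lead to a differential inequality with a doubly exponential right-hand side.
We bound the length of the whole trajectory instead. This takes one line of computation and no bound on the weights (Proposition~\ref{P:trap}).
\item \emph{Initialization.}
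In~\cite{PC}, the smallest singular value of the hidden layer is estimated by truncation, the matrix Chernoff inequality, Khatri--Rao powers and a computation of the Hermite coefficients of ReLU.
We estimate one bounded scalar average by H\"older's inequality. No coefficient is computed, since it is enough that ReLU is not a polynomial (Theorem~\ref{T:alpha}).
\item \emph{Passage to SGD.}
In~\cite{PC}, this rests on the stochastic approximation theorem of~\cite{bianchi}, applied to a modified loss, and on the chain rule of~\cite{davis}.
We use neither.
The SGD update is linear in the activation pattern and the batch indicator, so we fix the batches and take weak limits of both (Proposition~\ref{P:limit}).
There is no noise term to estimate.
\end{enumerate}

\subsection{Informal statements.}
Suppose that the inputs are i.i.d.\ sub-Gaussian points on a sphere in $\RR^{d_0}$ with $N^{\delta_0}\le d_0\le N$, that the output dimension is fixed, and that the weights follow the LeCun initialization.
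Write $d_1$ for the hidden width and $\calL$ for the squared loss.
An event holds with high probability (WHP) if its probability tends to one as $N\to\infty$.

\begin{theorem}[Informal Corollary~\ref{C:flow}]
If $d_1\ge CN\sqrt{\log N}$, then WHP all solutions of the DI satisfy $\calL(\theta(t))\le\calL(\theta(0))e^{-cd_1t}$.
\end{theorem}

\begin{theorem}[Informal Theorem~\ref{T:main}]
At the same width, for any $\varepsilon>0$ and any batch size, WHP SGD with any sufficiently small step size brings the loss below $\varepsilon$ at a linear rate.
\end{theorem}

\subsection*{Relation to the Original Statement.}
Theorem~\ref{T:main} allows arbitrary initialization variances and output dimension.
It implies~\cite[Theorem~5.1]{PC} with two corrections.
The side condition $d_1\ge N$ becomes $d_1\ge CN$, and the output dimension is restored inside the logarithm in the iteration bound.
Neither correction affects the $\tilde\Omega(N^{1.25})$ result.
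The printed statement is false if either one is omitted; see Remark~\ref{R:compare} and Appendix~\ref{A:corrections}.
We do not need, and do not reprove, the transfer theorem for general losses~\cite[Theorem~5.6]{PC}.

\subsection*{SGD Step Size.}
As in~\cite{PC}, the threshold on the step size is not explicit.
Our conclusion holds for every step size below it, rather than for almost every one.

\begin{table}[ht]
\centering\small
\caption{Sufficient widths for shallow ReLU networks; $\tilde\Omega$ hides logarithms.}
\label{tab:related}
\begin{tabular}{lccc}
\toprule
\textbf{Work} & \textbf{Training} & \textbf{Data} & \textbf{Width}\\
\midrule
Oymak, Soltanolkotabi~\cite{OS20} & first layer only & uniform on sphere & $\tilde\Omega(N^4/d_0^3)$\\
Nguyen~\cite{nguyen} & GD, both layers & sub-Gaussian & $\tilde\Omega(N^2)$\\
Polaczyk, Cyranka~\cite{PC} & SGD, both layers & sub-Gaussian & $\tilde\Omega(N^{1.25})$\\
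\midrule
This paper & SGD, both layers & sub-Gaussian & $\Omega(N\sqrt{\log N})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Work.}
Table~\ref{tab:related} lists the closest results.
We know of no other proof of the theorem of~\cite{PC}.
The shortest related argument we know is Nguyen's~\cite{nguyen}.
It treats the motion of the hidden layer as an error term, which needs stronger conditions at initialization, and it quotes the singular value bound from elsewhere.
Like~\cite{PC}, we take from it the idea of bounding the gradient from below through the output layer alone.
Results for smooth activations~\cite{song}, and for gradient flow on weakly correlated high-dimensional inputs~\cite{dana}, concern different settings.

Each of our three steps adapts a known method.
The length estimate is the trapping argument of \L{}ojasiewicz~\cite{loja} under Polyak's inequality~\cite{polyak}; for its use in smooth learning problems see~\cite{OS19,chatterjee}.
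The singular value bound follows the small-ball method of Koltchinskii and Mendelson~\cite{KM}.
Hermite expansions are combined with diagonal dominance in~\cite{OS20,NMM,PC}, and hypercontractivity is applied to random features in~\cite{MMM}.
The limit argument is a form of the ODE method~\cite{KC,BHS}.
Deterministic versions for nonsmooth methods that run in epochs are given in~\cite{pauwels,JL}.
Enlarging the subdifferential while keeping the chain rule is the idea behind the conservative fields of Bolte and Pauwels~\cite{BP}.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} sets up the DI, and Section~\ref{sec:dynamics} gives a deterministic criterion for its convergence.
Section~\ref{sec:init} checks the criterion at a random initialization.
Section~\ref{sec:sgd} proves the main theorem and Section~\ref{sec:conclusion} concludes.
The appendix justifies the two corrections and is not used in the proof.

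\section{Preliminaries}\label{sec:prelim}
The inputs are the rows $X_{i:}\ne0$ of $X\in\RR^{N\times d_0}$, and the labels are the rows of $Y\in\RR^{N\times d_2}$.
For a parameter $\theta=(W,V)\in\RR^{d_0\times d_1}\times\RR^{d_1\times d_2}$, the hidden layer, the residual and the loss are
\[
H=\phi(XW),\qquad R=HV-Y,\qquad \calL(\theta)=\tfrac12\|R\|^2,
\]
where $\phi(z)=\max(z,0)$ acts entrywise.
Here $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ is the operator norm, and $\odot$ will denote the entrywise product.
Indices attached to $\theta$ carry over to $W,V,H,R$.
The initial parameter is $\theta_0$, and
\[
\alpha=\min\{\|H_0^Tu\|\colon u\in\RR^N,\ \|u\|=1\}.
\]

For a batch $A\subset\{1,\dots,N\}$, let $P_A$ be the diagonal $0$--$1$ matrix that keeps the rows in $A$.
The batch loss is $\calL_A(\theta)=\frac12\|P_AR\|^2$.
Define
\[
G(\theta;S,P)=\big(X^T(S\odot(RV^T)),\ H^TPR\big),\qquad S\in\RR^{N\times d_1},\quad P\in\RR^{N\times N}.
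\]
This map is continuous in $\theta$ and linear in the pair $(S,P)$.
Every element of the Clarke subdifferential $\partial\calL_A(\theta)$ has the form
\begin{equation}\label{eq:gate}
G(\theta;S,P_A),\qquad\text{where}\quad S\in[0,1]^{N\times d_1}\quad\text{and}\quad S\odot(XW)=P_AH.
\end{equation}
Indeed, off the null set where $XW$ has a zero entry, the gradient has this form with $S=P_A\mathbf 1_{\{XW>0\}}$.
The subdifferential is the convex hull of the limits of such gradients~\cite[Theorem~2.5.1]{clarke}, and~\eqref{eq:gate} is preserved by limits and by convex combinations.

We work with absolutely continuous solutions of the DI
\begin{equation}\label{eq:DI}
\theta(0)=\theta_0,\qquad
-\dot\theta\in\big\{G(\theta;S,\Id)\colon S\in\RR^{N\times d_1},\ S\odot(XW)=H\big\}\quad\text{for a.e. }t.
\end{equation}
By~\eqref{eq:gate}, these include all solutions of $\dot\theta\in-\partial\calL(\theta)$ that start at $\theta_0$.

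\section{Dynamics of the Differential Inclusion}\label{sec:dynamics}
Solutions of~\eqref{eq:DI} dissipate the loss exactly as a smooth gradient flow does.

\begin{lemma}\label{L:energy}
Every solution of~\eqref{eq:DI} satisfies $\frac{d}{dt}\calL(\theta)=-\|\dot\theta\|^2$ a.e.
Its length over $[0,t]$ is at most $\sqrt{t\calL(\theta_0)}$.
\end{lemma}
\begin{proof}
Let $z=(XW)_{ij}$. At almost every time both $z$ and $\phi(z)$ are differentiable.
If $z\ne0$ at such a time, then $S_{ij}=\phi'(z)$.
If $z=0$, then the nonnegative functions $\phi(z)$ and $\phi(z)-z$ are at a minimum, so $\phi(z)$ and $z$ both have derivative zero.
Hence $\dot H=S\odot(X\dot W)$ a.e., and
\[
\tfrac{d}{dt}\calL(\theta)=\langle R,\dot HV+H\dot V\rangle=\langle G(\theta;S,\Id),\dot\theta\rangle=-\|\dot\theta\|^2 .
\]
Thus $\int_0^t\|\dot\theta\|^2\le\calL(\theta_0)$, and the Cauchy--Schwarz inequality bounds the length.
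\end{proof}

A single inequality at initialization now forces global convergence.

\begin{proposition}\label{P:trap}
If $4\|X\|_{op}\|R_0\|<\alpha^2$, then every solution of~\eqref{eq:DI} satisfies $\calL(\theta(t))\le\calL(\theta_0)e^{-\alpha^2t/2}$.
\end{proposition}
\begin{proof}
In the closed ball of radius $\alpha/(2\|X\|_{op})$ about $\theta_0$ we have $\|H-H_0\|\le\|X\|_{op}\|W-W_0\|\le\alpha/2$.
Therefore $\|\dot\theta\|\ge\|\dot V\|=\|H^TR\|\ge\frac\alpha2\|R\|$ there.
While the solution is in this ball and $R\ne0$, Lemma~\ref{L:energy} gives
\[
-\frac{d}{dt}\|R\|=\frac{\|\dot\theta\|^2}{\|R\|}\ \ge\ \frac\alpha2\|\dot\theta\|\ \ge\ \frac{\alpha^2}4\|R\|.
\]
If $R$ reaches zero, the solution is constant from then on, by the same lemma.
The first inequality bounds the distance traveled by $2\|R_0\|/\alpha$, which is less than the radius.
So the solution never reaches the boundary of the ball, and $\|R(t)\|\le\|R_0\|e^{-\alpha^2t/4}$ for all $t$.
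\end{proof}

\section{Convergence of the Differential Inclusion Trajectories}\label{sec:init}
We check the hypothesis of Proposition~\ref{P:trap} in the random model of~\cite{PC}.
The constants left implicit there are called $K$ here.

\begin{assumption}\label{A:model}
Fix $\delta_0\in(0,1)$ and $K\ge1$. Let $N\ge3$ and $N^{\delta_0}\le d_0\le N$, and let $X,W_0,V_0$ be independent.
\begin{enumerate}[leftmargin=2em]
\item The rows of $X$ are i.i.d., $\|X_{i:}\|=\sqrt{d_0}$, and $\EE\exp(\langle X_{i:},v\rangle^2/K^2)\le2$ for all unit vectors $v$.
\item $W_0$ and $V_0$ have i.i.d.\ $\mathcal N(0,\beta_w^2)$ and $\mathcal N(0,\beta_v^2)$ entries, respectively, with $\beta_w,\beta_v>0$.
\item $\|Y_{i:}\|\le K\beta_w\beta_v\sqrt{d_0d_1d_2}$ for all $i$.
\end{enumerate}
\end{assumption}

We use three textbook facts. Below, $w$ is a standard Gaussian vector in $\RR^{d_0}$.
\begin{enumerate}[leftmargin=3em,label=(F\arabic*)]
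\item\label{F:hermite} The normalized Hermite polynomials $h_k$ form an orthonormal basis of $L^2(\mathcal N(0,1))$. For unit vectors $x,x'$ one has $\EE\,h_k(\langle x,w\rangle)h_l(\langle x',w\rangle)=\mathbf 1_{\{k=l\}}\langle x,x'\rangle^k$ \cite[Section~11.2]{odonnell}.
\item\label{F:hyper} A polynomial $p$ in $w$ of degree at most $r$ satisfies $\|p\|_{L^4}\le3^{r/2}\|p\|_{L^2}$ \cite[Chapter~5]{janson}.
\item\label{F:rad} Let $y,y_1,\dots,y_n$ be i.i.d.\ in $\RR^N$ and let $\psi\colon\RR\to[0,1]$ be $1$-Lipschitz. With probability at least $1-e^{-s}$, all unit vectors $u$ satisfy
\[
\frac1n\sum_{j=1}^n\psi(\langle u,y_j\rangle)\ge\EE\psi(\langle u,y\rangle)-2\sqrt{\frac{\EE\|y\|^2}{n}}-\sqrt{\frac{s}{2n}}.
\]
This is the Rademacher bound with the contraction lemma~\cite[Theorem~3.3 and Lemma~5.7]{mohri}, since $\EE\|\sum_j\epsilon_jy_j\|\le\sqrt{n\EE\|y\|^2}$ for independent random signs $\epsilon_j$.
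\end{enumerate}

\begin{theorem}\label{T:alpha}
There is $\kappa=\kappa(\delta_0)\in(0,1)$ with the following property.
Under Assumption~\ref{A:model}, if $d_1\ge18N/\kappa^2$, then $\alpha\ge\frac\kappa2\beta_w\sqrt{d_0d_1}$ with probability at least $1-N^2e^{-\sqrt{d_0}/K^2}-e^{-N}$.
\end{theorem}
\begin{proof}
Put $x_i=X_{i:}/\sqrt{d_0}$.
For $i\ne j$, Markov's inequality conditionally on $x_j$ gives $\PP(|\langle x_i,x_j\rangle|>d_0^{-1/4})\le2e^{-\sqrt{d_0}/K^2}$.
So, outside an event of probability at most $N^2e^{-\sqrt{d_0}/K^2}$, we have $|\langle x_i,x_j\rangle|\le N^{-\delta_0/4}$ for all $i\ne j$.
Fix such an $X$.
The columns of $H_0/(\beta_w\sqrt{d_0})$ are independent copies $y_1,\dots,y_{d_1}$ of $y=(\phi(\langle x_i,w\rangle))_{i\le N}$, and $\EE\|y\|^2=N/2$.

Write $\phi=\sum_k\mu_kh_k$, so that $\sum_k\mu_k^2=1/2$.
As $\phi$ is not a polynomial, we can fix $r\ge8/\delta_0$ with $\mu_r\ne0$.
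Set $\kappa=9^{-r}(\mu_r/4)^4$.
For a unit vector $u$, let $f=\langle u,y\rangle$.
By~\ref{F:hermite}, $f$ is the orthogonal sum of the polynomials $f_k=\mu_k\sum_iu_ih_k(\langle x_i,w\rangle)$, and
\[
\|f_k\|_{L^2}^2=\mu_k^2\Big(1+\sum_{i\ne j}u_iu_j\langle x_i,x_j\rangle^k\Big)\in\big[\tfrac12\mu_k^2,\tfrac32\mu_k^2\big]\qquad\text{for }k\ge r,
\]
because the sum over $i\ne j$ has modulus at most $N^{1-k\delta_0/4}\le1/N$.
Hence $p=f_0+\dots+f_r$ satisfies $\|p\|_{L^2}\ge|\mu_r|/\sqrt2$ and $\|f-p\|_{L^2}\le1$.

Let $\psi(z)=\min(|z|,1)$, and note that $|z|\le\psi(z)^{1/4}(1+|z|)$.
H\"older's inequality and~\ref{F:hyper} give
\[
\|p\|_{L^2}^2=\EE[fp]\le(\EE\psi(f))^{1/4}(1+\|f\|_{L^2})\|p\|_{L^4}
\le(\EE\psi(f))^{1/4}(2+\|p\|_{L^2})\,3^{r/2}\|p\|_{L^2}.
\]
Since $\|p\|_{L^2}/(2+\|p\|_{L^2})\ge|\mu_r|/4$, it follows that $\EE\psi(f)\ge\kappa$.
By~\ref{F:rad} with $s=N$, with probability at least $1-e^{-N}$ all unit vectors $u$ satisfy
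\[
\frac{\|H_0^Tu\|}{\beta_w\sqrt{d_0d_1}}
=\Big(\frac1{d_1}\sum_j\langle u,y_j\rangle^2\Big)^{1/2}
\ge\frac1{d_1}\sum_j\psi(\langle u,y_j\rangle)
\ge\kappa-3\sqrt{\frac N{2d_1}}\ge\frac\kappa2.\qedhere
\]
\end{proof}

The other two quantities in Proposition~\ref{P:trap} are routine to bound.
For a confidence parameter $\ell\ge1$, put
\[
\Lambda=(25K)^2\,\ell Nd_0d_1d_2\beta_w^2\beta_v^2 .
\]

\begin{lemma}\label{L:norms}
Under Assumption~\ref{A:model}, if $d_1\ge N$, then $\|X\|_{op}\le4K\sqrt N$ and $\|R_0\|^2\le\Lambda$ with probability at least $1-2e^{-N}-e^{-d_2\ell}$.
\end{lemma}
\begin{proof}
For a unit vector $v$ we have $\EE\exp(\|Xv\|^2/K^2)\le2^N$, so $\PP(\|Xv\|>2K\sqrt N)\le2^Ne^{-4N}$.
A union bound over a $\frac12$-net of the sphere with at most $5^{d_0}\le5^N$ points gives $\|X\|_{op}\le4K\sqrt N$, except with probability $(10e^{-4})^N\le e^{-N}$.

If $Z$ is a convex combination of $\chi^2_m$ variables, dependent or not, then $\EE e^{Z/4}\le2^{m/2}$ by Jensen's inequality.
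Hence $\PP(Z>6ms)\le e^{-ms}$ for $s\ge1$.
Apply this to $\|W_0\|^2/\beta_w^2$ with $m=d_0d_1$.
Apply it also, conditionally on $H_0\ne0$, to $\|H_0V_0\|^2/(\beta_v\|H_0\|)^2$, which is such a combination over the rows with $m=d_2$.
Outside a further event of probability $e^{-N}+e^{-d_2\ell}$ we obtain
\[
\|H_0V_0\|^2\le6d_2\ell\beta_v^2\|H_0\|^2\le6d_2\ell\beta_v^2\|X\|_{op}^2\cdot6d_0d_1\beta_w^2\le\big(\tfrac{24}{25}\big)^2\Lambda .
\]
Finally, $\|Y\|\le\sqrt\Lambda/25$.
\end{proof}

From now on let $C=(41K/\kappa)^4$ and $c=\kappa^2/8$. The width condition is
\begin{equation}\label{eq:width}
d_1\ge C\max\Big(N,\ \frac{\ell\,d_2N^2\beta_v^2}{d_0\beta_w^2}\Big).
\end{equation}

\begin{corollary}\label{C:flow}
Suppose Assumption~\ref{A:model} and~\eqref{eq:width} hold.
With probability at least $1-N^2e^{-\sqrt{d_0}/K^2}-3e^{-N}-e^{-d_2\ell}$, we have $\calL(\theta_0)\le\Lambda/2$ and every solution of~\eqref{eq:DI} satisfies
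\[
\calL(\theta(t))\le\calL(\theta_0)\exp(-cd_0d_1\beta_w^2t).
\]
\end{corollary}
\begin{proof}
On the events of Theorem~\ref{T:alpha} and Lemma~\ref{L:norms}, condition~\eqref{eq:width} gives
\[
4\|X\|_{op}\|R_0\|\le400K^2N\beta_w\beta_v\sqrt{\ell d_0d_1d_2}<\tfrac14\kappa^2d_0d_1\beta_w^2\le\alpha^2 .
\]
Now apply Proposition~\ref{P:trap}.
\end{proof}

\section{Convergence of the Stochastic Gradient Descent Iterations}\label{sec:sgd}
Fix a batch size $b\in\{1,\dots,N\}$, and let $A_0,A_1,\dots$ be independent uniformly random $b$-element subsets of $\{1,\dots,N\}$.
An \emph{SGD sequence} with step size $\eta$ is any sequence that starts at $\theta_0$ and satisfies
\begin{equation}\label{eq:SGD}
\theta_{k+1}=\theta_k-\eta\,G(\theta_k;S_k,P_{A_k}),\qquad S_k\in[0,1]^{N\times d_1},\qquad S_k\odot(XW_k)=P_{A_k}H_k .
\end{equation}
By~\eqref{eq:gate}, this covers every sequence with $\theta_{k+1}\in\theta_k-\eta\,\partial\calL_{A_k}(\theta_k)$, however the subgradients are selected.

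\begin{theorem}\label{T:main}
Suppose Assumption~\ref{A:model} holds and~\eqref{eq:width} holds for some $\ell\ge1$.
For every $\varepsilon>0$ and every batch size $b$ there is a nonrandom $\eta_0\in(0,1)$ such that the following holds with probability at least
\[
1-N^2e^{-\sqrt{d_0}/K^2}-4e^{-N}-e^{-d_2\ell}.
\]
For all $\eta\in(0,\eta_0)$, every SGD sequence with step size $\eta$ satisfies $\calL(\theta_{k^*})<\varepsilon$, where
\begin{equation}\label{eq:kstar}
k^*=\Big\lfloor\frac{NT}{\eta b}\Big\rfloor,\qquad T=\max\Big(0,\ \frac{\log(\Lambda/\varepsilon)}{cd_0d_1\beta_w^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{R:compare}
Theorem~5.1 of~\cite{PC} treats $K$ as an absolute constant, takes $\beta_v^2=d_1^{-\rho}$ with $\rho>0$, and assumes
\begin{equation}\label{eq:PCwidth}
d_1\ge\max\Big(N,\ C(\delta_0)\Big[\frac{d_2N^{2.5}}{d_0\beta_w^2}\Big]^{1/(1+\rho)}\log^2N\Big).
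\end{equation}
To recover it, take $C(\delta_0)=C$ and $\ell=\log N$.
Raising the second bound in~\eqref{eq:PCwidth} to the power $1+\rho$ gives the second bound in~\eqref{eq:width}, with a factor $\sqrt N$ to spare.
Our failure probability is $\calO(N^2)e^{-\Omega(N^{\delta_0/2})}+e^{-d_2\log N}$, which consists of two of the three terms allowed in~\cite{PC}.
The iteration bound in~\cite{PC} is $1+k^*$ with $k^*$ as in~\eqref{eq:kstar}, except that the factor $d_2$ of $\Lambda$ appears in the proof there but not in the statement.

This factor and the condition $d_1\ge CN$ are the two corrections announced in the introduction.
The former is absorbed into the constant when $d_2$ is bounded.
The latter already follows from~\eqref{eq:PCwidth} when $d_0\beta_w^2\le1$ and $\rho\le3/2$.
\end{remark}

\begin{remark}
The LeCun initialization is $\beta_w^2=1/d_0$ and $\beta_v^2=1/d_1$.
For it, \eqref{eq:width} holds once $d_1\ge CN\sqrt{d_2\ell}$.
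The choice $\ell=\log N$ gives the informal statements.
\end{remark}

The only property of the batches that we use is
\begin{equation}\label{eq:LLN}
\frac1m\sum_{k<m}P_{A_k}\longrightarrow\frac bN\,\Id\qquad\text{as }m\to\infty,
\end{equation}
which holds almost surely by the strong law of large numbers.
The next statement is deterministic.

\begin{proposition}\label{P:limit}
Fix $X$, $Y$, $\theta_0$, $T\ge0$ and batches satisfying~\eqref{eq:LLN}.
Let $(\theta^n_k)_k$ be SGD sequences with step sizes $\eta_n\to0$, and put $\Delta_n=\eta_nb/N$.
Then a subsequence of the functions $\theta^n(t)=\theta^n_{\lfloor t/\Delta_n\rfloor}$ converges uniformly on $[0,T]$ to a solution of~\eqref{eq:DI}.
\end{proposition}
\begin{proof}
Let $\calB$ be the closed ball of radius $1+\sqrt{T\calL(\theta_0)}$ about $\theta_0$.
Let $\tau_n$ be the first $t\in[0,T]$ with $\theta^n(t)\notin\calB$, and let $\tau_n=T$ if there is none.
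A step taken from $\calB$ has length at most $M\Delta_n$, with $M$ independent of $n$.
So the stopped functions $\theta^n(\min(t,\tau_n))$ lie within $M\Delta_n$ of $M$-Lipschitz curves.
By the Arzel\`a--Ascoli theorem, along a subsequence they converge uniformly to a Lipschitz curve $\theta$, and $\tau_n\to\tau$ for some $\tau$.

With $k=\lfloor t/\Delta_n\rfloor$, put $S^n(t)=\frac NbS^n_k$ and $P^n(t)=\frac NbP_{A_k}$.
These functions are uniformly bounded.
Along a further subsequence, $S^n$ therefore converges weakly in $L^2[0,T]$ to some $S$.
By~\eqref{eq:LLN} we have $\int_0^tP^n\to t\,\Id$ for every $t$, so $P^n$ converges weakly to $\Id$.
On $[0,\tau_n)$ the recursion~\eqref{eq:SGD} reads
\[
\theta^n(t)=\theta_0-\int_0^tG(\theta^n;S^n,P^n)\,ds+\calO(\Delta_n),\qquad S^n\odot(XW^n)=P^nH^n .
\]
The integrand and the constraint are linear in $(S^n,P^n)$, with coefficients that converge uniformly on compact subsets of $[0,\tau)$.
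Both identities therefore pass to the limit:
\[
\theta(t)=\theta_0-\int_0^tG(\theta;S,\Id)\,ds,\qquad S\odot(XW)=H\quad\text{a.e. on }[0,\tau].
\]
Thus $\theta$ solves~\eqref{eq:DI} on $[0,\tau]$.
By Lemma~\ref{L:energy}, the point $\theta(\tau)=\lim_n\theta^n(\tau_n)$ is interior to $\calB$.
So for large $n$ there was no exit from $\calB$, and $\tau_n=\tau=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $\calE$ be the event of Corollary~\ref{C:flow} intersected with~\eqref{eq:LLN}.
Let $\calE_m$ be the event that the conclusion of the theorem holds with $\eta_0=1/m$.\footnote{This event is measurable. For each value of $k^*$ and each list of the first $k^*$ batches, the tuples $(X,Y,\theta_0,\eta,S_0,\dots,S_{k^*-1})$ that violate the conclusion form a $\sigma$-compact set. So does its projection to $(X,Y,\theta_0)$.}
Suppose that an outcome in $\calE$ lies in no $\calE_m$.
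Then there are SGD sequences with step sizes $\eta_n\to0$ and $\calL(\theta^n(T))\ge\varepsilon$.
Proposition~\ref{P:limit} yields a solution of~\eqref{eq:DI} with $\calL(\theta(T))\ge\varepsilon$.
But Corollary~\ref{C:flow} and the choice of $T$ give $\calL(\theta(T))\le\varepsilon/2$, a contradiction.

Hence the increasing events $\calE_m$ cover $\calE$.
Choose $m\ge2$ with $\PP(\calE_m)\ge\PP(\calE)-e^{-N}$, and set $\eta_0=1/m$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
Convergence of SGD with small steps follows from the inequality $4\|X\|_{op}\|R_0\|<\alpha^2$, which the LeCun initialization satisfies at nearly linear width.
Since the batches enter only through~\eqref{eq:LLN}, the proof applies unchanged to cyclic sampling and to random reshuffling.
It gives no value for $\eta_0$, and it would be interesting to find an equally short argument that does.
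Widths below $N$ need a different idea, because then $\alpha=0$.

\appendix
\section{Necessity of the Two Corrections}\label{A:corrections}
As printed, \cite[Theorem~5.1]{PC} asserts under~\eqref{eq:PCwidth} that, for almost all small $\eta$, the loss falls below $\varepsilon$ within
\begin{equation}\label{eq:printed}
1+\frac N{\eta b}\max\Big(0,\ \frac{\log(C'N\log(N)d_0d_1\beta_w^2\beta_v^2/\varepsilon)}{c'd_0d_1\beta_w^2}\Big)
\end{equation}
steps, for some constants $C',c'>0$.
In both examples below, the success probability asserted there tends to one.

\subsection*{The output dimension.}
Take the LeCun initialization, $d_2>2C'\log N$, a width satisfying~\eqref{eq:PCwidth}, and fixed labels with $\|Y_{i:}\|^2=d_2$.
Let $\varepsilon=C'N\log N$, so that~\eqref{eq:printed} equals $1$.
By the symmetry of $V_0$, with probability at least $1/2$ we have $\langle H_0V_0,Y\rangle\le0$.
Then $\calL(\theta_0)\ge Nd_2/2>\varepsilon$, and one small step cannot bring the loss below $\varepsilon$.

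\subsection*{The linear term in the width.}
Let $d_0=b=N$, $d_2=1$, $\beta_w=1$, $\beta_v=d_1^{-9}$ and $N\le d_1=N+o(N)$.
Let the entries of $X$ and of $Y/(N\beta_v)$ be independent random signs, independent of the weights, and let $\varepsilon=\beta_v^2$.
Assumption~\ref{A:model} and~\eqref{eq:PCwidth} hold for large $N$.
For small $\eta$, the bound~\eqref{eq:printed} is at most $T/\eta$ with $T=\calO(N^{-2}\log N)$.
We show that, with probability at least $3/32-o(1)$, the loss stays above $\varepsilon$ for that many steps whenever $\eta$ is small.

Choose a unit vector $v$ orthogonal to $(1,\dots,1)$ and to the first $N-2$ columns of $H_0$, depending only on those columns.
Condition on $X$ and on those columns.
The inner product of $v$ with any other column is then a centered $\|X\|_{op}$-Lipschitz function of a standard Gaussian vector.
Its variance is at most $\|X\|_{op}^2$ by the Gaussian Poincar\'e inequality.
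So the conditional mean of $\|H_0^Tv\|^2$ is at most $(d_1-N+2)\|X\|_{op}^2$, and $\alpha^2=o(N^2)$ WHP.
(This also contradicts~\cite[Theorem~4.3]{PC} at these widths. The proof of Lemma~C.1 there applies Gaussian concentration to $\|\phi(Xw)\|$ without subtracting its mean.)

Let $u$ be a unit eigenvector of $H_0H_0^T$ with eigenvalue $\alpha^2$, chosen independently of $Y$ and with $\langle u,H_0V_0\rangle\ge0$.
The variable $\langle u,Y\rangle/(N\beta_v)$ is symmetric, with second moment $1$ and fourth moment at most $3$.
By the Paley--Zygmund inequality, $\langle u,R_0\rangle\ge N\beta_v/2$ with probability at least $3/32$.

By Lemma~\ref{L:energy} and the tail bounds in the proof of Lemma~\ref{L:norms}, WHP every solution of~\eqref{eq:DI} on $[0,T]$ obeys the following crude bounds.
Its length, $\|V\|$ and $\|R\|$ are at most $N^2\beta_v$, while $\|X\|_{op}$ and $\|H\|$ are at most $N^2$.
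Write
\[
\dot R=-H_0H_0^TR+E,\qquad E=\dot HV+(H_0H_0^T-HH^T)R .
\]
These bounds give $\int_0^T\|E\|\le3N^8\beta_v^2\le\beta_v$.
Hence, for large $N$ and all $t\le T$,
\[
\langle u,R(t)\rangle\ge\tfrac12e^{-\alpha^2T}N\beta_v-\beta_v\ge2\beta_v,
\]
since $e^{-\alpha^2T}=N^{-o(1)}$.
So $\calL\ge2\varepsilon$ on $[0,T]$ along every solution.
By Proposition~\ref{P:limit}, for all small $\eta$ every SGD sequence has $\calL(\theta_k)>\varepsilon$ for all $k\le T/\eta$.

Thus the term $N$ in~\eqref{eq:PCwidth} needs a constant factor larger than one.
We have not determined the smallest factor that works.

\end{document}
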